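# On graphs that are reachable and observable from any $k$ nodes and from no fewer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unweighted consensus networks that are reachable (observable) from a set of nodes exactly when the set has at least $k$ elements. Parlangeli and Notarstefano showed that a path has this property for $k=1$ precisely when its order is a power of two, and a cycle for $k=2$ precisely when its order is prime. We prove that general graphs face no such arithmetic restriction. There is an absolute constant $n_0$ such that, for every $k\ge1$ and every $n\ge\max\{n_0,k^{141}\}$, some regular graph with $n$ nodes and degree $(k\log n)^{O(1)}$ has the property. We also give two limitations for $k\ge2$: (i) a connected non-complete example has at least $2k+1$ nodes and minimum degree at least $k$, and (ii) a connected vertex-transitive example whose order is large in terms of $k$ exists only if $k$ is even and the order is a prime times a factor bounded in terms of $k$.

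## I. Introduction

Steering or monitoring a consensus network requires two decisions: how many nodes to equip with inputs or sensors, and which ones. The second is usually the hard one. In this paper we look for networks in which it disappears, because every set of the minimum size works. We call a graph *sharply $k$-reachable* if it is reachable from every set of $k$ nodes and from no smaller set.

The question comes from two corollaries of Parlangeli and Notarstefano [1]. In our terminology, a path on $n$ nodes is sharply $1$-reachable if and only if $n$ is a power of two, and a cycle is sharply $2$-reachable if and only if $n$ is prime. Does the sequence continue with $k=3,4,\dots$? Is a condition on the factorization of $n$ unavoidable?

Earlier work falls into two groups. The first treats structured unweighted graphs. Symmetry as an obstruction to reachability is studied in [2], and the analysis of [1] has been extended to grids [3] and starlike trees [4]. The closest result is that of Nabi-Abdolyousefi and Mesbahi [5]: a circulant network with largest eigenvalue multiplicity $k$ is reachable from $k$ nodes. When the order is prime, any $k$ nodes will do, by Chebotarev's theorem (see [6] and the Appendix). This yields sharply $k$-reachable graphs with $k$ even and $n$ prime. For odd $k\ge3$ we know of no earlier example other than the complete graph on $k+1$ nodes.

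The second group treats generic networks. Laplacians with generic weights [7] and Laplacians of dense random graphs [8] have simple spectrum, which rules out sharp $k$-reachability for $k\ge2$. Matrices supported on a graph whose kernel is in general position appear in [9], [10]. There the entries are free real parameters and only one eigenspace is constrained. Our problem has no weights to tune and constrains all eigenspaces at once.

We make two contributions. The main one is a construction of sparse, regular, sharply $k$-reachable graphs for every $k$ and every $n\ge\max\{n_0,k^{141}\}$. The second is a set of limitations for $k\ge2$. Non-complete examples need $n\ge2k+1$. Among vertex-transitive graphs, the primality condition of [1] persists up to a bounded factor, and each odd $k$ admits only finitely many examples.

The construction borrows two classical devices. We join blocks of nodes as in the strongly regular graphs of Wallis [11] and Fon-Der-Flaass [12]. We also use a ping-pong argument with a non-archimedean absolute value, in the manner of Tits [13].

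Section II puts the problem in spectral form. Section III builds the graphs, and Section IV proves the main results.

*Notation.* We write $e_v$ for a canonical basis vector, $(f)_v$ for a component of $f$, $\mathbf 1$ for the all-ones vector and $\mathbf 1_Y$ for the indicator of a set $Y$. A *sign vector on $Y$* has entries $\pm1$ on $Y$ and $0$ elsewhere. For such a vector $h$ we put $\bar h=\mathbf 1_Y$. Logarithms are to base two.

## II. Preliminaries and problem set-up

### A. Network model

Let $G$ be a simple connected graph on $\{1,\dots,n\}$, with adjacency matrix $A$ and Laplacian $L$. For a node set $S$, let $B$ have columns $e_v$, $v\in S$, and consider
$$\dot x=-Lx+Bu,\qquad y=B^Tx .$$
Since $L$ is symmetric, reachability and observability from $S$ are equivalent. We use the following standard test, stated for instance in [1].

**Lemma II.1 (PBH test).** *The unobservable subspace equals the orthogonal complement of the reachable subspace. It is spanned by the eigenvectors of $L$ that vanish on $S$.*

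### B. Spectral form of the problem

**Lemma II.2.** *Let $1\le k\le n$. The graph $G$ is sharply $k$-reachable if and only if*

1. *every eigenvector of $L$ has fewer than $k$ zero components, and*
2. *some eigenvalue of $L$ has multiplicity $k$.*

*Proof.* Condition 1 says that $G$ is reachable from every $k$-set, so we assume it throughout. For an eigenspace $U$, let $U_T$ be the subspace of vectors that vanish on $T$. Then
$$\dim U_T\le k-|T|\qquad(|T|\le k),\tag{1}$$
since otherwise we could impose $k-|T|$ further zeros. If $\dim U=k$, then $U_T\ne0$ whenever $|T|<k$, so $G$ is sharply $k$-reachable.

Conversely, let $G$ be sharply $k$-reachable. We show by induction on $j$ that every set $T$ of size $k-j$ has an eigenspace with $\dim U_T=j$. The case $j=1$ is the hypothesis, and $j=k$ is condition 2.

Let $|T|=k-j-1$ and suppose that $\dim U_T\le j$ for all $U$. For each $v\notin T$, induction gives an eigenspace $U^v$ such that $U^v_T=U^v_{T\cup\{v\}}$ has dimension $j$. By (1) applied to $T\cup\{v,v'\}$, distinct nodes $v,v'$ give distinct eigenspaces. We thus obtain $n-|T|$ independent eigenvectors that vanish on $T$, and they span all vectors vanishing on $T$. Each has a zero component, so it is nonconstant and orthogonal to $\mathbf 1$. This is impossible, since $e_v$ is not orthogonal to $\mathbf 1$. ∎

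## III. A family of regular graphs and its spectral properties

We shall build an adjacency matrix whose kernel contains a prescribed $k$-dimensional space in general position. To remove all other coincidences, we would like to attach long pendant paths with random diagonal entries. Nodes of degree less than $k$ are forbidden, however (Proposition IV.3). Our paths will therefore consist of mutually orthogonal sign vectors instead of nodes.

Set
$$b=\lceil (k+3)\log n\rceil,\qquad K=kb .$$
Let $s=2^t$ be the least power of two exceeding $k$, so that $s\le K$. Let $W=2^r$ satisfy $K^{10}\le W<2K^{10}$. In this section we assume
$$K\ge40,\qquad n\ge 2W^7. \tag{2}$$

### A. Blocks, windows and modes

Since $s+1$ is odd, we can write
$$n=\beta W+\alpha(s+1),\qquad W<\alpha\le2W,$$
and (2) gives $\beta\ge W^6$. Split the nodes into *blocks* $Y_1,\dots,Y_\beta$ of size $W$ and $\alpha$ *atoms* of size $s+1$. Block indices are read modulo $\beta$.

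Order the atoms cyclically and call their union $\Omega$. The *windows* $Z_1,\dots,Z_\alpha$ are the unions of $W$ consecutive atoms, so each node of $\Omega$ lies in exactly $W$ windows. The *sites* are the blocks and the set $\Omega$.

We first define a graph inside the sites, with adjacency matrix $A_0$.

- Identify each block with $\{0,1\}^r$. Join two of its nodes if they differ in coordinate $1$ and agree in coordinates $2,\dots,r-t$. This gives degree $s$.
- Choose $0<\gamma<W/2$ with $2\gamma(s+1)\equiv s\pmod W$. Join two distinct atoms completely if their cyclic distance is at most $\gamma$. This gives degree $2\gamma(s+1)$.

The *modes* of a block are the $W$ orthogonal sign vectors
$$\chi_I(\xi)=(-1)^{\sum_{i\in I}\xi_i},\qquad I\subseteq\{1,\dots,r\}.$$
Each is an eigenvector of $A_0$, and we call its eigenvalue its *potential*. The potential is $0$ if $I$ meets the last $t$ coordinates. Otherwise it is $s$ or $-s$, each value occurring $W/(2s)$ times.

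We divide the nonconstant modes of $Y_i$ into three classes.

- The *data modes* are those with $|I|>r-t$. They have potential $0$. Their number is
$$R=\sum_{j<t}\binom rj\le 2^t(3/2)^r\le KW^{3/5}.$$
- The *registers* are $K$ further modes of potential $0$, denoted $\rho_{i,l,a}$ for $1\le l\le k$ and $0\le a<b$.
- The remaining nonconstant modes are *free*.

Put $P=R+K+2$. Then
$$P(4b+1)\le10K^2W^{3/5}\le W/(4s). \tag{3}$$
In particular, each block has at least $W/(4s)$ free modes of each of the three potentials.

The next lemma is the usual distance argument for Reed–Muller codes.

**Lemma III.1.** *A nonzero real vector on a block that is orthogonal to all data modes has at least $s$ nonzero components.*

*Proof.* Multiply the vector entrywise by $\chi_{\{1,\dots,r\}}$. It then suffices to show that a nonzero vector orthogonal to all $\chi_I$ with $|I|<t$ has at least $2^t$ nonzero components. We use induction on $r$, the cases $t=0$ and $r=0$ being trivial.

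Split the cube according to its last coordinate. If the vector vanishes on one half, its restriction to the other half satisfies the hypothesis with the same $t$. Otherwise both restrictions are nonzero. Testing against $\chi_I\pm\chi_{I\cup\{r\}}$ shows that both satisfy the hypothesis with $t-1$. ∎

### B. The prescribed eigenspace

**Lemma III.2.** *There is an integer $n\times k$ matrix $X$ such that:*

1. *all its $k\times k$ minors are nonzero;*
2. *its columns are orthogonal to the free modes and have zero sum on each block and each atom;*
3. *$X^T\rho_{i,l,a}=2^aWe_l$;*
4. *if $h$ is a data mode or a sign vector on a window, then $X^Th/W$ has integer entries of absolute value less than $2^b$.*

*Proof.* Fix one node in each atom, and let $v^*$ be the fixed node in the atom of $v$. Take as the $l$-th column
$$\sum_{i,a}2^a\rho_{i,l,a}+\sum_{h\text{ data}}z_{h,l}\,h+W\sum_{v\in\Omega}z_{v,l}(e_v-e_{v^*}).$$
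Properties 2 and 3 hold for all values of the parameters $z$.

Consider a nonzero vector orthogonal to all data modes and all $e_v-e_{v^*}$. It is constant on each atom, so by Lemma III.1 it has more than $k$ nonzero components. Hence the restrictions of the data modes and of the $e_v-e_{v^*}$ to any $k$-set $S$ span $\mathbb R^S$.

Each $k\times k$ minor is therefore a nonzero polynomial in $z$, of degree at most one in each variable. The product of all the minors has degree at most $n^k$ in each variable, so it is nonzero at some point with coordinates in $\{0,\dots,n^k\}$. At that point the entries in property 4 are integers bounded by $2n^{k+1}<2^b$. ∎

Let $\mathcal N$ be the orthogonal complement of $\mathbf 1$ and the columns of $X$. It has codimension $k+1$. We list some vectors of $\mathcal N$, called *ports*.

- **(P1)** For each window $Z_i$, choose a basis of the zero-sum vectors on $Z_i$ consisting of sign vectors. This is possible because $|Z_i|$ is even. Let $h$ be one of these basis vectors, or a data mode of $Y_i$. Expand the entries of $X^Th/W$ in binary. By Lemma III.2, we can add to $h$ at most $K$ signed registers, from distinct blocks among $Y_{i+1},\dots,Y_{i+K}$, so that the sum is orthogonal to $X$. One such sum for each $h$ is a port.
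- **(P2)** The vectors $\rho_{i,l,a}-\rho_{i+1,l,a}$ for $i<\beta$, and $\rho_{1,l,a+1}-\rho_{2,l,a}-\rho_{3,l,a}$ for $a<b-1$, are ports.
- **(P3)** The vectors $\mathbf 1_{Y_i}-\mathbf 1_{Y_{i+1}}$ for $i<\beta$, and $\mathbf 1_{Z_i}-\sum_{j=1}^{s+1}\mathbf 1_{Y_{i+j}}$ for $i\le\alpha$, are ports.

**Lemma III.3.** *The ports and the free modes span $\mathcal N$.*

*Proof.* They all lie in $\mathcal N$. Work modulo their span. By (P1), data modes and zero-sum vectors on windows are combinations of registers. By (P2), each register is a multiple of some $\rho_{1,l,0}$. By (P3), the indicators of blocks and windows are multiples of $\mathbf 1_{Y_1}$. So the span has codimension at most $k+1$. ∎

The number of ports is at most
$$\beta(R+K+1)+K+\alpha W(s+1)\le N:=\beta P .$$
List them as $c_1,\dots,c_N$, padding the list with zero vectors.

Each port is a sum of at most $K+2$ *pieces*, which are sign vectors on blocks or windows lying in distinct sites. Counting over all ports, each window carries exactly $W(s+1)$ pieces. The number of pieces on a block is at most
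$$(K+1)R+3K+2+(K+1)W(s+1). \tag{4}$$

### C. Chains and links

An *arrangement* is a partition of the free modes into $N$ sequences, called *chains*,
$$g_{j,0},\,g_{j,1},\dots,g_{j,M_j}\qquad(1\le j\le N),$$
subject to the following rules.

- The *root* $g_{j,0}$ has potential $0$, and each block contains $P$ roots.
- Positions $1,\dots,12b$ form three *segments*, each made of $b$ consecutive quadruples. The three segments correspond to the pairs $(V,V')=(0,s),(s,-s),(-s,0)$.
- In each quadruple the two middle modes have potential $V$. The two outer modes lie in a common block and have potentials $V$ and $V'$, in either order.

Arrangements exist. By (3), we can form $P$ chains inside each block and then append all unused free modes to the first chain.

A *link* is a pair of sign vectors. We link consecutive modes of each chain, the roots $g_{j,0}$ and $g_{j+1,0}$ for $j<N$, and the root $g_{j,0}$ with each piece of $c_j$. The *site graph* is the multigraph on the sites that has one edge for each link.

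The *weight* of a block is its degree in the site graph, increased by $s$ if it is adjacent to $\Omega$. Put
$$\Delta=W^2(s+1),\qquad D=\Delta+\frac{2\,(2\gamma(s+1)-s)}{W}.$$
Then $D$ is an even integer and $\Delta\le D\le2\Delta$.

**Lemma III.4.** *One can choose an arrangement, and add further links between roots, so that the site graph is simple and every block has weight $D$.*

*Proof.* In any arrangement, the degree of a block is at most $3W+(K+2)P$ plus the quantity (4). This is at most
$$(2K+4)W(s+1)<\Delta-s,$$
so all weights are less than $D$. The degree of $\Omega$ is $\alpha W(s+1)\le2\Delta$. All degrees will stay at most $2\Delta$, and $2(1+4\Delta^2)<W^6\le\beta$. Hence:

$(*)$ *For any two sites, some block is at distance at least $3$ from both.*

*Removing loops and parallel edges.* Treat the two outer modes of a quadruple as one *unit*, and every other free mode as a unit by itself. The type of a unit records its potentials and whether it is a root. In the initial arrangement, every block contains every type. Exchanging two units of the same type gives another arrangement with this property. The links form a simple graph on the units and the sites, where a piece is represented by its site, and every link has a unit as an end.

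Among the arrangements obtained by exchanges, choose one whose site graph has the fewest loops and, subject to that, the fewest parallel pairs. Let $u$ be a unit in a block $Y$. Exchange it with a unit $u'$ of the same type in a block $Y'$ at distance at least $3$ from $Y$.

The links formerly at $u$ now join $Y'$ to sites that were within distance $1$ of $Y$. None of them is a loop or is parallel to an unmoved link. The same holds for the links formerly at $u'$. If $u$ had carried a loop, the number of loops would have dropped. So there are no loops.

It follows that a link moved from $u$ does not touch $Y$, and so is not parallel to one moved from $u'$. Two links moved from the same unit are parallel only if they were parallel before. Thus the exchange creates no parallel pair, and it destroys each parallel pair with exactly one link at $u$.

Now take any two parallel links. Their ends differ in one of their two sites, and one of those two ends is a unit. Taking it as $u$ contradicts minimality. So the site graph is simple.

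*Equalizing the weights.* The sum of the weights is twice the number of links between blocks, plus $\alpha W(s+1)^2$. It is therefore even. Add a largest possible set of links between roots that keeps the site graph simple and all weights at most $D$.

Suppose that some weight is still below $D$. The total deficiency is even, so there are deficient blocks $Y,Y'$, where $Y=Y'$ is allowed if its deficiency is at least two. By $(*)$, some block $Y''$ is at distance at least $3$ from both. By maximality $Y''$ has weight $D$, so it has an added link, say to $Y'''$. Replace this link by links $YY''$ and $Y'Y'''$. The site graph remains simple and the added set grows, a contradiction. ∎

Fix an arrangement and added links as in the lemma. Interchanging the two outer modes of a quadruple does not alter the site graph. We make these interchanges independently at random, with one fair coin for each quadruple.

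We can now define $G$. Start from $A_0$. For each link $\{h,h'\}$, join $v$ in the support of $h$ to $v'$ in the support of $h'$ whenever $(h)_v=(h')_{v'}$. Since the site graph is simple, so is $G$, and
$$A=A_0+\frac12\sum_{(h,h')}\big(\bar h\,\bar h'^T+h\,h'^T\big), \tag{5}$$
where each link is taken in both orders.

**Proposition III.5 (Action of the adjacency matrix).** *For every outcome of the coins, $G$ is regular of degree $d=\Delta W/2+2\gamma(s+1)$, and $AX=0$. Moreover, with $w=W/2$ and $g_{j,M_j+1}=0$,*
$$Ag_{j,u}=V_{j,u}\,g_{j,u}+w\,(g_{j,u-1}+g_{j,u+1}),\qquad1\le u\le M_j, \tag{6}$$
$$Ag_{j,0}=w\Big(g_{j,1}+c_j+\sum_{j'\sim j}g_{j',0}\Big). \tag{7}$$
*Here $V_{j,u}$ is the potential of $g_{j,u}$, and $j'\sim j$ means that the two roots are linked.*

*Proof.* Apply (5) to $\mathbf 1$ or to a column of $X$. A term $hh'^T$ contributes zero when $h'$ is a free mode. The remaining terms of this kind add up to $\sum_jg_{j,0}c_j^T$, which also contributes zero because $c_j\in\mathcal N$.

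By Lemma III.2, $\bar h'^TX=0$. Also $A_0X=0$, because data modes and registers have potential $0$ and $X$ has zero sum on each atom. Hence $AX=0$.

A node in a block has degree $s+DW/2$. A node of $\Omega$ lies in $W$ windows, each with $W(s+1)$ links, so its degree is $2\gamma(s+1)+\Delta W/2$. Both numbers equal $d$.

Finally, a free mode has squared norm $W$ and is orthogonal to every $\bar h'$, every piece and every other free mode. So (5) gives (6) and (7). ∎

### D. Choice of the coins

Extend the $2$-adic absolute value of $\mathbb Q$ to a non-archimedean absolute value $|\cdot|_2$ on $\mathbb R$. For real $a$, let $T_a(\tau)=1/(a-\tau)$, a bijection of $\mathbb R\cup\{\infty\}$.

**Lemma III.6.** *Suppose that $|a|_2$, $|a'|_2$ and $|a-a'|_2$ all exceed $1$. For any $\tau,\tau'$, at most $2(m+2)$ words $(a_1,\dots,a_m)\in\{a,a'\}^m$ satisfy $T_{a_m}\circ\dots\circ T_{a_1}(\tau)=\tau'$.*

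*Proof.* Let $\mathbb D=\{\tau\in\mathbb R:|\tau|_2\le1\}$. Both maps send $\mathbb D$ into itself, and their images of $\mathbb D$ are disjoint. Also, $T_a(\tau)\notin\mathbb D$ requires $|a-\tau|_2<1$. So at most one of the two maps sends a given point outside $\mathbb D$.

Consider the trajectory $\tau=\tau_0,\dots,\tau_m=\tau'$ of a word. Its terms outside $\mathbb D$ are the first $q$, for some $0\le q\le m+1$. Given $q$, the letters $a_u$ with $u<q$ are determined successively from $\tau$. Those with $u>q$ are determined backwards from $\tau'$. At most one letter remains to be chosen. ∎

Let $F_j$ be the span of $g_{j,1},\dots,g_{j,M_j}$, and let $A_j$ be the compression of $A$ to $F_j^\perp$. By (5), neither depends on the coins of chain $j$. For $y$ a root or a canonical basis vector, define the rational function
$$\varphi_{j,y}(\mu)=y^T(\mu-A_j)^{-1}g_{j,0}.$$
Let $\Sigma_j$ consist of the eigenvalues of $A_j$ and the real zeros of those $\varphi_{j,y}$ that are not identically zero. Then $|\Sigma_j|\le3n^2$.

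Suppose that $Af=\mu f$. For a fixed chain $j$, write $f_u=g_{j,u}^Tf$ and let $f'$ be the projection of $f$ on $F_j^\perp$. By (6),
$$(\mu-A_j)f'=\tfrac12f_1\,g_{j,0}, \tag{8}$$
$$w(f_{u-1}+f_{u+1})=(\mu-V_{j,u})f_u\quad(1\le u\le M_j),\qquad f_{M_j+1}=0. \tag{9}$$
We say that $f$ *meets* chain $j$ if some $f_u$, $0\le u\le M_j$, is nonzero. By (9), no two consecutive $f_u$ then vanish.

**Proposition III.7.** *For some outcome of the coins, the following holds for every $j$: no eigenvector of $A$ that meets chain $j$ has its eigenvalue in $\Sigma_j$.*

*Proof.* Fix $j$ and the coins of all other chains. This fixes $A_j$ and $\Sigma_j$. Fix $\mu\in\Sigma_j$, and call an outcome *bad* if some eigenvector with eigenvalue $\mu$ meets chain $j$.

Let $f$ and $\tilde f$ be such eigenvectors for two bad outcomes. By (8) and the symmetry of $A_j$, we have $f_1\tilde f_0=\tilde f_1f_0$. So $\tau=f_0/f_1\in\mathbb R\cup\{\infty\}$ is the same for all bad outcomes. With $a_u=(\mu-V_{j,u})/w$, equation (9) gives
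$$T_{a_{M_j}}\circ\dots\circ T_{a_1}(\tau)=\infty. \tag{10}$$

The potentials $0,s,-s$ are at mutual $2$-adic distance at least $|2s|_2$. Hence at most one of them satisfies $|\mu-V|_2<|2s|_2$. Choose a segment that uses no such potential. Since $|w|_2<|2s|_2$, its two values of $a_u$ satisfy the hypothesis of Lemma III.6.

Fix the coins of the other two segments. Equation (10) then prescribes the points at which the trajectory enters and leaves the chosen segment. The $2^b$ outcomes of its coins give distinct words of length $4b$. The probability of a bad outcome is therefore at most $(8b+4)2^{-b}\le9b\,n^{-4}$.

There are at most $n$ chains and at most $3n^2$ values of $\mu$ for each. The total probability of failure is at most $27b/n<1$. ∎

## IV. Reachability and observability from any $k$ nodes

### A. Existence for every large order

**Theorem IV.1 (Sharply $k$-reachable graphs).** *There is an absolute constant $n_0$ with the following property. For every $k\ge1$ and every $n\ge\max\{n_0,k^{141}\}$, there is a simple connected $d$-regular graph on $n$ nodes, with $d\le(k\log n)^{62}$, such that:*

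1. *$d$ is a Laplacian eigenvalue of multiplicity $k$, and each of its eigenvectors has fewer than $k$ zero components;*
2. *every other Laplacian eigenvalue is simple, and its eigenvector has no zero component;*
3. *the graph is reachable (observable) from $S$ if and only if $|S|\ge k$. For $1\le|S|\le k$, the unobservable subspace has dimension $k-|S|$.*

*Proof.* We have $4\log n\le K\le5k^2\log n$. For $k\le n^{1/141}$ this gives
$$2W^7\le256\,(5\log n)^{70}\,n^{140/141},$$
so (2) holds once $n\ge n_0$. Take the graph of Section III, with coins as in Proposition III.7. Its degree satisfies $d\le\Delta W\le16K^{31}\le(k\log n)^{62}$.

Since $A\mathbf 1=d\mathbf 1$ and $AX=0$, the space $\mathcal N$ is invariant under $A$. Let $f\in\mathcal N$ be an eigenvector of $A$, with eigenvalue $\mu$.

*Step 1: $f$ meets every chain.* If $f$ met no chain, it would be orthogonal to all free modes, and by (7) to all ports. Lemma III.3 would then give $f=0$. So $f$ meets some chain $j$, and $\mu\notin\Sigma_j$. By (8),
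$$f'=\tfrac12f_1(\mu-A_j)^{-1}g_{j,0}. \tag{11}$$
Here $f_1\ne0$, since otherwise $f'=0$ and $f_0=0$ as well.

Let $y$ be the root of chain $j-1$ or $j+1$. In the expansion of $\varphi_{j,y}$ at infinity, the coefficient of $\mu^{-2}$ is $y^TAg_{j,0}=wW\neq0$. Thus $\varphi_{j,y}$ is not identically zero, and
$$y^Tf=\tfrac12f_1\varphi_{j,y}(\mu)\ne0 .$$
So $f$ meets the neighbouring chains, and by induction it meets all of them. In particular, (11) holds with $f_1\ne0$ for every $j$.

*Step 2: $\mu$ is a simple eigenvalue of $A$.* Fix a chain $j$. Let $\tilde f\in\mathbb R^n$ satisfy $A\tilde f=\mu\tilde f$ and $\tilde f_1=0$. Since $\mu-A_j$ is invertible, (8) gives $\tilde f'=0$, and hence $\tilde f_0=0$. Then (9) gives $\tilde f=0$. So the eigenspace has dimension one.

In particular $\mu\notin\{0,d\}$, because these two eigenvalues have eigenvectors orthogonal to $\mathcal N$. Therefore $\ker A$ is the column space of $X$. Likewise $d$ is a simple eigenvalue of $A$, so $G$ is connected.

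*Step 3: $f$ has no zero component.* Fix a node $v$. Fewer than $W$ free modes are nonzero at $v$, and $N>W$. So some chain $j$ contains none of them. Then $e_v\in F_j^\perp$, and (11) gives
$$(f)_v=\tfrac12f_1\,\varphi_{j,e_v}(\mu).$$
If $\varphi_{j,e_v}$ were identically zero, every eigenvector in $\mathcal N$ would vanish at $v$, and so would all of $\mathcal N$. But $v$ lies in the support of a port of type (P3). Hence $\varphi_{j,e_v}$ is not identically zero, and $\mu\notin\Sigma_j$ gives $(f)_v\ne0$.

Since $L=dI-A$, statement 2 follows from Steps 2 and 3. Statement 1 follows from Step 2 and the nonvanishing of the minors of $X$. For nonempty $S$, Lemma II.1 shows that the unobservable subspace consists of the vectors in the column space of $X$ that vanish on $S$. This proves statement 3. ∎

**Remark IV.2 (Comparison with the cycle).** For $k=2$, the theorem gives graphs of every sufficiently large order that are reachable from every pair and from no single node. Among cycles, only those of prime order have this property [1]. Our graphs are regular, so statement 3 also holds for the adjacency, signless Laplacian and normalized Laplacian dynamics.

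### B. Lower bounds and the role of symmetry

In this subsection $k\ge2$ and $G$ is connected and sharply $k$-reachable. Let $U$ be an eigenspace of dimension $k$, given by Lemma II.2, and let $\lambda$ be its eigenvalue. Restriction to any $k$ nodes is a bijection from $U$ to $\mathbb R^k$. Consequently:

$(**)$ *Every nonzero vector orthogonal to $U$ has at least $k+1$ nonzero components.*

**Proposition IV.3 (Order and degree).** *Every node of $G$ has degree at least $k$. If $G$ is not complete, then $n\ge2k+1$.*

*Proof.* The vector $y=(L-\lambda I)e_v$ is nonzero, orthogonal to $U$, and supported on $v$ and its neighbours. By $(**)$, the degree $d_v$ is at least $k$.

The vector $y+\mathbf 1$ is also orthogonal to $U$, and it is supported on $v$ and its non-neighbours. If $v$ has a non-neighbour, this vector is nonzero, so $n-d_v\ge k+1$. Adding the two inequalities gives $n\ge2k+1$. ∎

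The Appendix shows that the degree bound is attained for every even $k$. The order bound is attained when, in addition, $2k+1$ is prime.

**Theorem IV.4 (Symmetry forces almost prime order).** *For each $k\ge2$ there is a constant $c(k)$ such that the following holds. If a connected vertex-transitive graph with $n>c(k)$ nodes is sharply $k$-reachable, then $k$ is even and $n=mp$, with $p$ prime and $m\le c(k)$.*

*Proof.* Here "bounded" means bounded in terms of $k$. Let $\Gamma$ be the automorphism group. By $(**)$, no vector $e_u-e_v$ with $u\ne v$ is orthogonal to $U$, so $\Gamma$ acts faithfully on $U$. If $\sigma\in\Gamma$ fixes $k$ nodes, then $f-f\circ\sigma$ has $k$ zeros for every $f\in U$. It therefore vanishes, and $\sigma$ is the identity.

Jordan's theorem [14] states that a finite subgroup of $GL_k(\mathbb C)$ has an abelian subgroup of bounded index. Let $\Gamma_0\le\Gamma$ be such a subgroup. If all its characters on $U\otimes\mathbb C$ are real, then $|\Gamma_0|\le2^k$, and $n\le|\Gamma|$ is bounded.

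Otherwise a non-real character of $\Gamma_0$ occurs in $\mathbb C^n$. Taking entrywise powers of a corresponding vector shows that all its powers occur. One of them, $\psi$, has order $p$, where $p$ is $4$ or an odd prime. Since $L$ commutes with $\Gamma_0$, some complex eigenvector $f$ of $L$ satisfies $f\circ\sigma=\psi(\sigma)f$ for all $\sigma\in\Gamma_0$.

As $\psi$ is not real, $\operatorname{Re}f$ and $\operatorname{Im}f$ are independent. Both are invariant under $\ker\psi$. For each node $v$, a nonzero combination of them vanishes at $v$, and hence on the orbit of $v$ under $\ker\psi$. All these orbits therefore have fewer than $k$ nodes. An automorphism is determined by the images of $k$ nodes, so $|\ker\psi|\le k^k$.

Thus $|\Gamma|$ is $p$ times a bounded integer. Since $n$ divides $|\Gamma|$, for large $n$ the number $p$ is an odd prime dividing $n$, and $m=n/p$ is bounded.

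Suppose finally that $k$ is odd, and let $\sigma\in\Gamma$ have order $p$. The non-real eigenvalues of $\sigma$ on $U$ come in pairs, so $\sigma$ fixes a nonzero vector of $U$. It has at most $m+k$ orbits on the nodes. Restricting $L$ to the $\sigma$-invariant vectors shows that $\lambda$ has degree at most $m+k$ over $\mathbb Q$.

The characteristic polynomial of $\sigma$ on $U$ has degree $k$ and coefficients in $\mathbb Q(\lambda)$. By faithfulness, it vanishes at a primitive $p$-th root of unity. Hence $p-1\le k(m+k)$, and $n$ is bounded. ∎

## V. Conclusions

The behaviour of paths of order $2^i$ and cycles of prime order extends to every number $k$ of control (observation) nodes and to every order beyond a polynomial in $k$. The primality condition survives, up to a bounded factor, under vertex-transitivity.

Two questions remain open. For $k\ge2$, the least order beyond which examples always exist lies between $2k+1$ and $O(k^{141})$, and we have not tried to optimize the exponent. We also do not know whether all large orders can be reached with degree bounded in terms of $k$ alone.

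## Appendix: Circulant graphs of prime order

We recall the known examples; compare [5]. Let $k$ be even, let $p\equiv1\pmod k$ be prime, and let $H$ be the subgroup of order $k$ of $\mathbb Z_p^\times$. Join $u,v\in\mathbb Z_p$ when $u-v\in H$. The graph is $k$-regular.

With $\zeta=e^{2\pi i/p}$, the vector $(\zeta^{av})_v$ has Laplacian eigenvalue $k-\sum_{h\in H}\zeta^{ah}$. The numbers $\zeta,\dots,\zeta^{p-1}$ are independent over $\mathbb Q$. So two nonzero indices $a$ give the same eigenvalue exactly when they lie in the same coset of $H$, and every nonzero eigenvalue has multiplicity $k$.

Chebotarev's theorem [6] states that every square submatrix of $(\zeta^{av})_{a,v\in\mathbb Z_p}$ is nonsingular. Hence no eigenvector has $k$ zeros, and the graph is sharply $k$-reachable by Lemma II.2. For $k=2$ it is the cycle, and for $p=2k+1$ it is the Paley graph.
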